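# Computing the Possibility of ω-Regular and Nested Temporal Properties at a State in Expected Time Linear in the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li reduced the possibility of an ω-regular property to repeated reachability in a product structure, which they evaluated by a max–min transitive closure. Known graph algorithms lower the cost to $O(m\log m)$ for a product of size $m$. We remove the logarithm. For a finite, possibly generalized, possibilistic Kripke structure $M$ and a classical or fuzzy Büchi automaton $\mathcal A$, the possibility at one state, or under the initial distribution, is computed in expected time $O(|M||\mathcal A|)$. The algorithm is randomized, always exact, and only compares possibility degrees. We also treat CTL\*-style formulae $\Phi$ with nested possibility and necessity operators, whose value at one state is computed in expected time $|M|\,2^{O(|\Phi|)}$. For a set of states taking $k$ distinct values, both bounds grow by a factor $1+\log k$. The results follow from one theorem on layered graphs whose edge weights are bottleneck values of lower layers.

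**Index Terms:** Possibilistic Kripke structure, possibility measure, model checking, Büchi automaton, bottleneck cycle, randomized algorithm.

## I. Introduction

Automata-based model checking is efficient because its final step is a graph search. Whether a finite system has a behavior accepted by a Büchi automaton is decided in time linear in their product. Likewise, a fixed CTL\* formula is checked in time linear in the system [1].

When transitions are only plausible to a degree, the answer is also a degree. Li and Li [2] introduced possibilistic Kripke structures for this setting. Their main theorem identifies the possibility of an ω-regular property with that of repeated reachability in the product. They evaluate the latter in polynomial time by
$$Po(s\models\square\lozenge B)=\bigvee_{a\in B}P^+(s,a)\wedge P^+(a,a),\tag{1}$$
where $P^+$ is the max–min transitive closure of the transition matrix. Li [3] extended the method to non-normal structures, fuzzy labels and fuzzy automata. Li and Ma [4] studied the logic GPoCTL, in which possibility operators are nested. These papers use matrix closures or fixed-point iterations.

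Graph algorithms give better bounds. For a graph of size $m$, Tarjan's hierarchical decomposition into strong components [5] yields the diagonal of $P^+$, and hence (1), in time $O(m\log m)$. Binary search over the degrees with a classical model checker has the same cost. We know of no better published bound for (1), even for presorted degrees.

Faster algorithms exist for simpler questions. Reachability is the bottleneck path problem, solved with comparisons in time $O(m\log^*m)$ by Gabow and Tarjan [6]. Chechik et al. [7] improved this slightly by randomization, and obtained linear time for weights stored in machine words; see also [8], and [9] for all destinations. Eppstein [10] finds the best cycle in time $O(m\log^*m)$ when there is no acceptance condition. Formula (1) is harder because it asks for a bottleneck path in which some weights, the numbers $P^+(a,a)$, are themselves unknown bottleneck values. Nested operators repeat this difficulty at every level.

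In this paper such problems are solved without computing all the intermediate values. We describe them by *cycle networks*. We prove that any set of gates taking $k$ distinct values, in a network of size $m$ and depth $d$, can be evaluated in expected time $O(m(d+\log k))$ (Theorem 6). Depth one is the bottleneck path problem; our subject is larger depth. Depth two gives expected time $O(|M||\mathcal A|)$ for the possibility of an ω-regular property at a state of a finite structure (Theorem 7). Arbitrary depth gives $|M|\,2^{O(|\Phi|)}$ for a nested formula at a state (Theorem 9). Both bounds equal the classical bounds for the corresponding yes-or-no questions.

Several ingredients come from earlier work. Contracting and deleting edges of one graph at a threshold is Tarjan's device [5]. Random pivots are due to Hoare [11], and refining a partition only on demand is deferred data structuring [12]. Incremental search through ever finer weight classes comes from [6]. Turning a decision procedure into an optimization procedure is the theme of [13] and [14]. We combine these with a splitting operation on whole networks, randomly scaled search budgets, and a pivot distribution that favors low layers.

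Section II defines the structures and the networks, and Section III evaluates networks. Section IV applies this to temporal properties. Section V gives an example, and Section VI concludes.

## II. Possibilistic Kripke structures and cycle networks

We write $\vee$ and $\wedge$ for supremum and infimum in $[0,1]$, with $\bigvee\emptyset=0$ and $\bigwedge\emptyset=1$. Logarithms are binary.

Algorithms run on a random-access machine whose word length is logarithmic in the size of the structures built. It can draw a uniform integer of that length in constant time. Degrees in $[0,1]$ are only copied and compared, except that Theorem 9 also forms $1-x$ for degrees $x$ of the input. Every algorithm returns the exact answer, and expectations refer only to its own random choices. We use the facts that strong components [15] and medians [16] can be found in linear time.

### A. Possibilistic Kripke structures

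**Definition 1** ([2], [4]). A *finite generalized possibilistic Kripke structure* is a tuple $M=(S,P,I,AP,L)$ with finite sets $S$ and $AP$ and maps
$$P:S\times S\to[0,1],\qquad I:S\to[0,1],\qquad L:S\to[0,1]^{AP}.$$
A *transition* is a pair $(s,s')$ with $P(s,s')>0$. The transitions are given as a list, and $|M|$ is the number of states plus the number of transitions.

The structures of [2] are those with normal $P$ and $I$ and with $\{0,1\}$-valued labels. Let $Paths(s)$ be the set of infinite sequences $\pi=s_0s_1\cdots$ that start at $s$ and follow transitions. Put
$$P(\pi)=\bigwedge_{i\ge0}P(s_i,s_{i+1}).$$

In a directed graph with edge weights in $[0,1]$, let $\beta(u,v)$ be the supremum, over the walks from $u$ to $v$, of the least weight on the walk. The empty walk gives $\beta(u,u)=1$.

### B. Cycle networks

**Definition 2.** A *cycle network* $N$ of depth $d$ has layers $0,1,\dots,d$.

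1. Layer $0$ is a finite set of *inputs*. Each input $g$ has a given value $val(g)\in[0,1]$.
2. Each other layer consists of two disjoint finite directed multigraphs, one *positive* and one *negative*. Loops are allowed. Inputs and edges are together called *gates*.
3. Each edge $e$ is either *free* or *labelled* by a gate of a lower layer. The weight $w(e)$ of a labelled edge is the value of its label. A free edge has weight $1$ if it is positive and $0$ if it is negative.
4. With $C$ ranging over the closed walks that use $e$,
$$val(e)=\bigvee_C\bigwedge_{f\in C}w(f)\ \text{ for positive }e,\qquad val(e)=\bigwedge_C\bigvee_{f\in C}w(f)\ \text{ for negative }e.$$

The size $|N|$ is the number of gates, and $m_i(N)$ is the number in layer $i$. Isolated vertices and empty layers are not stored.

**Remark 1.** The *dual* network is obtained by exchanging positive and negative graphs and replacing each input value $x$ by $1-x$. By induction on layers, every value $x$ becomes $1-x$. An algorithm can simulate the dual by reversing comparisons and exchanging the roles of $0$ and $1$.

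### C. Repeated reachability possibility

Let $H$ be a finite weighted directed multigraph, and let $F$ give each vertex a degree. Write $|H|$ for the number of vertices and edges. Define
$$Rep(v)=\bigvee\Big(\bigwedge_{i\ge0}w(e_i)\wedge\limsup_{i\to\infty}F(v_i)\Big),$$
where the supremum is over the infinite walks $v_0e_0v_1e_1\cdots$ with $v_0=v$. The next statement recasts (1), in the fuzzy setting of [3], as a network.

**Proposition 2.** *Suppose that the weights of $H$ and the degrees $F(v)$ are values of specified gates in a network of depth $d$. By adding two layers and $O(|H|)$ gates, in time $O(|H|)$, one obtains a gate of value $Rep(v)$ for every vertex $v$.*

*Proof.* Take $H$ as the positive graph of layer $d+1$. We claim that
$$Rep(v)=\bigvee_a\ \bigvee_{e\text{ leaving }a}\beta(v,a)\wedge F(a)\wedge val(e).\tag{2}$$
On an infinite walk from $v$, the upper limit of $F$ equals $F(a)$ for some vertex $a$ visited infinitely often. The walk contains a walk from $v$ to $a$ and a closed walk through an edge leaving $a$. This proves "$\le$". For "$\ge$", follow an optimal walk from $v$ to $a$ and then repeat an optimal closed walk through $e$.

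The positive graph of layer $d+2$ consists of a copy of $H$, a new vertex $t$, and the following for each vertex $a$ of $H$:

- a new vertex $a'$ and an edge $a\to a'$ of weight $F(a)$;
- for each edge $e$ leaving $a$ in layer $d+1$, an edge $a'\to t$ labelled by $e$;
- a free edge $t\to a$.

After using $t\to v$, a closed walk runs in $H$ from $v$ to some $a$ and first returns to $t$ by $a\to a'\to t$. Conversely, every such walk is closed up by $t\to v$. Hence $val(t\to v)$ is the right side of (2). ∎

## III. Evaluation of cycle networks

### A. Splitting at a threshold

We divide the gates according to their values, rather than their weights. Each part turns out to be a network by itself.

**Lemma 3.** *Given $N$ and $\lambda\in[0,1]$, one can do the following in time $O(|N|)$, leaving $N$ intact.*

*(i) Decide for every gate whether its value is below, equal to, or above $\lambda$.*

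*(ii) Construct networks $N^{<\lambda}$ and $N^{>\lambda}$ whose gates are exactly the gates of $N$ with value below, respectively above, $\lambda$. Every gate keeps its layer and its value.*

*Proof.* (i) Treat the layers in increasing order, so that the weights in the current layer have already been compared with $\lambda$. A positive edge has value $>\lambda$ exactly when it has weight $>\lambda$ and its ends lie in one strong component of the subgraph of edges of weight $>\lambda$. For $\lambda>0$, the same holds with "$\ge$" throughout. For $\lambda=0$, every value is $\ge\lambda$. Negative edges are dual.

(ii) By duality it suffices to construct $N^{<\lambda}$, and we may assume $\lambda>0$. Keep the gates of value $<\lambda$. We modify each graph and show, by induction on layers, that the kept gates retain their values.

In a negative graph, simply delete the other edges. A kept edge $e$ has $w(e)\le val(e)<\lambda$, so its label, if any, is kept. Since $val(e)<1$, there is an optimal closed walk through $e$. All edges on it have value at most $val(e)$ and are kept. Thus $val(e)$ is unchanged.

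In a positive graph, contract each strong component of the subgraph of edges of weight $\ge\lambda$, and delete the edges of value $\ge\lambda$. Make every kept edge of weight $\ge\lambda$ free. The other kept edges retain their labels, which have value $<\lambda$ and are therefore kept.

Let $0<\mu\le\lambda$. We claim that a kept edge lies on a closed walk with all weights $\ge\mu$ in the old graph if and only if it does in the new one. An old walk projects to a new one, because each deleted edge has both ends in one contracted component. A new walk lifts to an old one, because its free edges had weight $\ge\lambda$, and each component can be crossed along edges of weight $\ge\lambda$. So $val(e)\wedge\lambda$ is unchanged. As the old value is below $\lambda$, the value itself is unchanged. ∎

Repeated splitting produces a binary tree of open intervals. The root, at level $0$, is $\mathbb R$. A node $J$ with *pivot* $\lambda\in J$ has the children $J\cap(\lambda,\infty)$ and $J\cap(-\infty,\lambda)$. Some nodes may be discarded. Put $\gamma=\sqrt{5/6}$, and note that $\gamma^{16}<1/4$.

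**Lemma 4.** *Let finitely many items have values and positive masses, and let $\mu(J)$ be the total mass of the items with value in $J$. Suppose that at each node $J$, with probability at least $1/2$, the pivot is the value of an item in $J$ drawn afresh in proportion to mass. Otherwise the pivot may be arbitrary. Then*
$$\mathbb E\Big[\max_{J\text{ at level }\ell}\mu(J)\Big]\le\gamma^\ell\mu(\mathbb R).$$

*Proof.* Arrange the items of $J$ by value as consecutive segments of $[0,\mu(J)]$, and draw an item by choosing a uniform point $U$. The children have masses at most $U$ and $\mu(J)-U$. The sum of their squared masses therefore has expectation at most $\frac23\mu(J)^2$. For any other pivot this sum is at most $\mu(J)^2$.

Hence the expectation of $\sum_J\mu(J)^2$ over level $\ell$ is at most $(5/6)^\ell\mu(\mathbb R)^2$. The maximum is at most the square root of this sum, and Jensen's inequality finishes the proof. ∎

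### B. Evaluation of one gate

Put $\alpha=96$ and
$$W_j(N)=\sum_{i\le j}\alpha^{j-i}m_i(N),\qquad\text{so that}\qquad W_j=\alpha W_{j-1}+m_j.\tag{3}$$
We first prove a bound exponential in the depth. Subsection C will make the dependence linear.

**Proposition 5.** *There is an absolute constant $K$ such that the value of any gate in layer $j$ of a network $N$ can be computed in expected time at most $K\,W_j(N)$, provided that $W_j(N)$ fits in a machine word.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. By duality, let the gate be a positive edge $e=(u,v)$ of layer $j\ge1$.

Form a graph $G$ from the positive graph of that layer by adding a new vertex $s$ and an edge $s\to v$ with the same label as $e$ (free if $e$ is free). Put $t=u$. Then $val(e)=\beta(s,t)$ in $G$. Let $n\le2m_j(N)$ be the number of edges of $G$.

The algorithm opens the edges of $G$ in decreasing order of weight until $t$ becomes reachable. It tries to open a whole interval of weights at once, and looks inside the interval only when that attempt is aborted.

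**Step 1: the tree.** With a node $J$ we store two objects:

- the network $N_J$ formed by the gates of layers below $j$ whose values lie in $J$;
- the set $E_J$ of labelled edges of $G$ whose weights lie in $J$, each with a pointer to its label in $N_J$.

Nodes with $E_J=\emptyset$ are discarded.

To *split* $J$, toss a fair coin. On heads, draw a gate of $N_J$ in proportion to mass, a gate of layer $i$ having mass $\alpha^{j-1-i}$. On tails, take the label of a uniformly random edge of $E_J$. Evaluate the chosen gate recursively in $N_J$, and use its value $\lambda$ as the pivot. Lemma 3 gives the networks of the children. It also divides $E_J$ into the edges of weight above, equal to, and below $\lambda$.

The chosen gate belongs to neither child, so the tree is finite. By induction, the evaluation takes expected time at most $KW_{j-1}(N_J)$. The remaining work is at most $c(|N_J|+|E_J|)$ for an absolute constant $c$. Taking $K\ge c$, a split costs at most
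$$\sigma(J)=2K\,W_{j-1}(N_J)+c\,|E_J|$$
in expectation. The values of $\sigma$ at the children of $J$ sum to at most $\sigma(J)$.

For the analysis, imagine the entire tree drawn in advance. The recursive calls are exact, so their internal random choices do not affect it. Put $\ell_i=16\cdot2^i$ for $i\ge0$. Lemma 4 applies to each of the two terms of $\sigma$ and gives
$$\mathbb E\Big[\max_{J\text{ at level }\ell_i}\sigma(J)\Big]\le4^{-2^i}\sigma(\mathbb R).\tag{4}$$

**Step 2: the search.** We maintain a set of *open* edges, initially empty, and the set $R$ of vertices reachable from $s$ along them. To open a set $X$, mark its edges, and add to $R$ the heads of those whose tails are in $R$. Then *scan* all edges leaving newly added vertices, following the open ones. This takes time $O(1+|X|)$ plus a constant per scanned edge. Any initial part of this operation can be undone at the same cost.

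When level $\ell_i$ is first reached, draw $r_i$ uniformly from $\{1,\dots,2^i\}$, independently of everything else. The *budget* of that level is
$$b_i=n/2^{r_i}.$$

To *expand* a node $J$, split it and its descendants down to the first of the levels $\ell_0,\ell_1,\dots$ deeper than $J$, say $\ell_i$. This gives a list of pivots and of nodes at level $\ell_i$, whose edge sets partition $E_J$. Process the list in decreasing order as follows.

- *At a pivot $\lambda$:* open the edges of weight $\lambda$. If $t\in R$, stop the whole search and return $\lambda$.
- *At a node $J'$:* *probe* it, that is, start opening $E_{J'}$. Abort as soon as $t$ is reached or more than $b_i$ edges have been scanned. If the probe is aborted, undo it and expand $J'$ before continuing.

The algorithm first opens the free edges and returns $1$ if $t\in R$. Otherwise it expands the root, unless the root was discarded. If no value has then been returned, it returns $0$.

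Whenever an item of a list is taken up, $t\notin R$, and the open edges are exactly the free edges and the edges with weight above that item. Hence the returned value is $\beta(s,t)$. Moreover, if a probe of $J'$ reaches $t$, the search stops during the expansion of $J'$. So at most one probe on each level reaches $t$.

**Step 3: the cost of searching.** An item with edge set $X$ costs $O(1+|X|)$ apart from scans. We charge this, together with the last scan of an aborted probe, to the split that created the item. This only enlarges $c$. Operations that are not undone scan each edge at most once in total. It remains to bound at most $b_i$ scans for each aborted probe at level $\ell_i$.

Suppose that the free edges and the edges of weight above $J$ are open. Let $x(J)$ be the number of edges whose tails become newly reachable when $E_J$ is opened as well. This number depends only on $J$, and a probe of $J$ scans at most $x(J)$ edges. The intervals on one level are disjoint, so
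$$\sum_{J\text{ at level }\ell_i}x(J)\le n.\tag{5}$$

Apart from at most one probe that reaches $t$, an aborted probe at level $\ell_i$ has $b_i<x(J)$. The budget takes each of the values $n/2,n/4,\dots,n/2^{2^i}$ with probability $2^{-i}$. Those below a given $x$ sum to at most $2x$. For a fixed tree, (5) therefore gives
$$\mathbb E\Big[b_i+\sum_{J\text{ at level }\ell_i}b_i\,\mathbf 1_{\{b_i<x(J)\}}\Big]\le2^{-i}\Big(n+2\sum_Jx(J)\Big)\le\frac{3n}{2^i}.$$
These bounds sum to $6n$. The search thus costs $O(n)$ in expectation, beyond what was charged to splits.

**Step 4: the cost of splitting.** We have $b_i\ge n/2^{2^i}$. By (5), fewer than $2^{2^i}$ nodes at level $\ell_i$ satisfy $x(J)>b_i$. So at most $2^{2^i}$ nodes at that level are expanded.

Expanding such a node $J$ splits nodes on $\ell_{i+1}-\ell_i=\ell_i$ levels, at expected cost at most $\ell_i\sigma(J)$. Expanding the root costs at most $16\sigma(\mathbb R)$. By (4), the expected total is at most
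$$16\,\sigma(\mathbb R)\Big(1+\sum_{i\ge0}2^i\,2^{2^i}\,4^{-2^i}\Big)\le16\,\sigma(\mathbb R)\Big(1+\sum_{p\ge1}p\,2^{-p}\Big)=48\,\sigma(\mathbb R).$$

Altogether the expected time is at most $96K\,W_{j-1}(N)+c'm_j(N)$, where $c'$ is an absolute constant independent of $K$. Choose $K\ge\max(c,c')$. By (3), the time is at most $KW_j(N)$. ∎

### C. Linear dependence on the depth

Gates in high layers are expensive to evaluate, but the masses in (3) make them unlikely pivots. These two effects cancel.

**Theorem 6.** *Let $N$ be a cycle network with $m\ge2$ gates and depth $d\ge1$. Let $T$ be a nonempty set of gates taking $k$ distinct values, where $k$ need not be known. The values of all gates in $T$ can be computed in expected time*
$$O\big(m\cdot\min\{d+\log k,\ \log m\}\big).$$

*Proof.* First let $d\le\log m$. Then $\alpha^dm$ has $O(\log m)$ bits, so Proposition 5 applies.

Give each gate $g$, in layer $i(g)$, the mass $\alpha^{d-i(g)}$. Draw a gate in proportion to mass, compute its value $\lambda$ by Proposition 5, and apply Lemma 3. Report the gates of $T$ with value $\lambda$. Continue recursively in each of $N^{<\lambda}$ and $N^{>\lambda}$ that contains a gate of $T$.

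Let $N'$ be a network met in this recursion. Since $\alpha^{d-i}W_i(N')\le W_d(N')$, the expected time to evaluate its pivot is at most
$$\sum_{g\in N'}\frac{\alpha^{d-i(g)}}{W_d(N')}\;K\,W_{i(g)}(N')\le K|N'|.$$
So the expected work at $N'$ is $O(|N'|)$.

The networks at level $\ell$ of the recursion have disjoint sets of gates, and their total size is at most $m$. There are at most $k$ of them, because their intervals are disjoint and each contains a value of $T$. The size of a network is at most its mass. By Lemma 4, their expected total size is therefore at most
$$\min\{m,\ k\,\gamma^\ell\alpha^dm\}.$$
The sum over $\ell$ is $O(m(d+\log k))$. This suffices, since $d+\log k\le2\log m$.

Now let $d>\log m$. Split recursively at the median of the input values, dropping empty networks. Each part has at most half of the inputs, and each level costs $O(m)$. After $O(\log m)$ levels no inputs remain. A network without inputs has only the values $0$ and $1$, which Lemma 3(i) distinguishes. ∎

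## IV. Possibility measures of temporal properties

### A. Possibility measure of an ω-regular property

**Definition 3** ([3]). A *fuzzy Büchi automaton* is a tuple $\mathcal A=(Q,\Sigma,\delta,Q_0,F)$ with finite sets $Q$ and $\Sigma$ and maps $\delta:Q\times\Sigma\times Q\to[0,1]$ and $Q_0,F:Q\to[0,1]$. It accepts a word $a_0a_1\cdots$ with degree
$$L_\omega(\mathcal A)(a_0a_1\cdots)=\bigvee_{q_0q_1\cdots}\Big(Q_0(q_0)\wedge\bigwedge_{i\ge0}\delta(q_i,a_i,q_{i+1})\wedge\limsup_{i\to\infty}F(q_i)\Big).$$
Its transitions are the triples with $\delta>0$, and $|\mathcal A|$ counts its states and transitions.

Classical nondeterministic Büchi automata are the $\{0,1\}$-valued case. We assume that each $L(s)$ is given as a letter of $\Sigma$, and put
$$Po(s\models\mathcal A)=\bigvee_{\pi\in Paths(s)}P(\pi)\wedge L_\omega(\mathcal A)\big(L(s_0)L(s_1)\cdots\big),$$
$$Po^M(\mathcal A)=\bigvee_{s\in S}I(s)\wedge Po(s\models\mathcal A).$$
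For the structures and automata of [2], these are the quantities studied there.

**Theorem 7.** *Let $M$ be a finite generalized possibilistic Kripke structure and $\mathcal A$ a fuzzy Büchi automaton.*

*(i) The value $Po^M(\mathcal A)$, or the value $Po(s\models\mathcal A)$ at a given state $s$, can be computed in expected time $O(|M||\mathcal A|)$.*

*(ii) If $Po(s\models\mathcal A)$ takes $k$ distinct values on a given nonempty set of states, it can be computed on that whole set in expected time $O(|M||\mathcal A|(1+\log k))$.*

*Proof.* We use a form of the product construction of [2], [3]. Let $H$ have the vertices $(s,q)\in S\times Q$, with $F(s,q)=F(q)$. For each transition $(s,s')$ of $M$ and each transition $(q,L(s),q')$ of $\mathcal A$, join $(s,q)$ to $(s',q')$ by a new path of two edges, with weights $P(s,s')$ and $\delta(q,L(s),q')$.

For each $s$, add a vertex $\hat s$ with edges $\hat s\to(s,q)$ of weight $Q_0(q)$. Add a vertex $\iota$ with edges $\iota\to\hat s$ of weight $I(s)$. Put $F=0$ outside $S\times Q$.

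The infinite walks from $\hat s$ correspond to the pairs consisting of a path from $s$ and a run of $\mathcal A$ on its trace. The interleaved zeros do not alter the upper limit of $F$. Hence
$$Rep(\hat s)=Po(s\models\mathcal A),\qquad Rep(\iota)=Po^M(\mathcal A).$$

Take the weights and the values of $F$ as inputs. Proposition 2 builds, in time $O(|M||\mathcal A|)$, a network of depth two with gates for all these quantities. Theorem 6 gives both claims. ∎

**Remark 8.**

(1) The dependence on $|M|$ in (i) is optimal. Already for $\square\lozenge B$, the problem includes finding the maximum of the degrees of the transitions from $s$ to absorbing states in $B$.

(2) If the computed value is $\lambda>0$, an ultimately periodic path attaining it is found in linear time. Run a classical Büchi emptiness test on the edges of $H$ of weight $\ge\lambda$, accepting at the vertices with $F\ge\lambda$.

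(3) Regular safety properties are covered. Take a finite automaton for the prefix-closed set of good prefixes, delete the states from which no final state is reachable, and make all remaining states accepting. By König's lemma, the resulting Büchi automaton accepts exactly the words all of whose prefixes are good.

### B. Nested possibility and necessity measures

**Definition 4.** State formulae $\Phi$ and path formulae $\varphi$ are given by
$$\Phi::=true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid Po(\varphi),\qquad\varphi::=\Phi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi,$$
where $a\in AP$. We put $\|true\|=1$ and $\|a\|(s)=L(s)(a)$, and interpret $\neg$ by $1-x$ and $\wedge$ by the minimum. For $\pi=s_0s_1\cdots$ with suffixes $\pi_j=s_js_{j+1}\cdots$, let
$$\|\Phi\|(\pi)=\|\Phi\|(s_0),\qquad\|\bigcirc\varphi\|(\pi)=\|\varphi\|(\pi_1),$$
$$\|\varphi\,\mathsf U\,\psi\|(\pi)=\bigvee_{j\ge0}\Big(\|\psi\|(\pi_j)\wedge\bigwedge_{i<j}\|\varphi\|(\pi_i)\Big),$$
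$$\|Po(\varphi)\|(s)=\bigvee_{\pi\in Paths(s)}P(\pi)\wedge\|\varphi\|(\pi).$$

The operators $\lozenge$ and $\square$ are derived as usual, and necessity is $Ne(\varphi)=\neg Po(\neg\varphi)$. Allowing only $\bigcirc\Phi$, $\Phi\,\mathsf U\,\Phi'$ and $\square\Phi$ under $Po$ gives the logic GPoCTL of [4] without its step-bounded until.

We use the theorem of Vardi and Wolper [17]: for a classical LTL formula $\varphi$, one can construct in time $2^{O(|\varphi|)}$ a nondeterministic Büchi automaton accepting exactly the words that satisfy $\varphi$.

**Theorem 9.** *Let $M$ be a finite generalized possibilistic Kripke structure and $\Phi$ a state formula. Suppose that $\|\Phi\|$ takes $k$ distinct values on a given nonempty set of states, so that $k=1$ for a single state. Then $\|\Phi\|$ can be computed on this set in expected time*
$$|M|\,2^{O(|\Phi|)}(1+\log k).$$
*If $\Phi$ is a GPoCTL formula without step-bounded until, and its syntax tree has $h$ levels, the expected time is $O(|M||\Phi|(h+\log k))$.*

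*Proof.* By induction on $\Phi$, we build a network with a gate of value $\|\Phi\|(s)$ for every state $s$. Atomic formulae give inputs. For a negation, take the dual network. For a conjunction, take the layerwise disjoint union of the two networks and add one layer. This layer has, for each $s$, a positive cycle of two edges labelled by the two gates for $s$.

Let $\Phi=Po(\varphi)$. Using disjunction and the dual of until, push the negations in $\varphi$ down to its maximal state subformulae. We obtain a negation-free LTL formula $\varphi'$ over state formulae $\Psi_1,\dots,\Psi_r$, each of which is such a subformula or its negation. Their networks exist by induction and duality; take their union. Regard the $\Psi_i$ as Boolean propositions, and let $\mathcal B$ be a Büchi automaton for $\varphi'$ whose letters are the subsets of $\{1,\dots,r\}$.

For $\lambda\in(0,1]$ and a path $\pi$, let $\tau_\lambda(\pi)$ be the word whose $j$th letter is $\{i:\|\Psi_i\|(s_j)\ge\lambda\}$. Only finitely many degrees occur, so the suprema in the semantics are attained. Induction on $\varphi'$ then gives
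$$\|\varphi\|(\pi)\ge\lambda\iff\tau_\lambda(\pi)\models\varphi'.$$
Since $\varphi'$ is negation-free, this holds exactly when $\mathcal B$ accepts some word contained letter by letter in $\tau_\lambda(\pi)$.

Build $H$ from $M$ and $\mathcal B$ as in Theorem 7, with one change. For each transition $(s,s')$ of $M$ and each transition $(q,X,q')$ of $\mathcal B$, join $(s,q)$ to $(s',q')$ by a new path whose weights are $P(s,s')$ and the values $\|\Psi_i\|(s)$ for $i\in X$. By the preceding paragraph, for every $\lambda\in(0,1]$,
$$Rep(\hat s)\ge\lambda\iff\|Po(\varphi)\|(s)\ge\lambda.$$
The two values are therefore equal. Proposition 2 supplies the required gates, using two more layers and $O(|M||\mathcal B|(r+1))$ more gates.

The final network has depth $O(h)\le O(|\Phi|)$ and size $|M|\,2^{O(|\Phi|)}$. For GPoCTL, both $r$ and $|\mathcal B|$ are bounded, and the size is $O(|M||\Phi|)$. The number of times each part is dualized is known from the formula, so each part can be written directly in its final form, within the same bounds. Theorem 6 completes the proof. ∎

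## V. An illustrative example

Consider a treatment model in the spirit of [2]. The states $s_1,\dots,s_4$ are labelled *poor*, *fair*, *good* and *excellent*, and
$$P=\begin{pmatrix}0&1&0&0\\0.3&0&1&0\\0&0.5&0&1\\0.4&0&0.9&1\end{pmatrix}.$$
Taken as a positive graph, the transitions have the following values.

| edge | $s_4s_4$ | $s_3s_4$ | $s_4s_3$ | $s_2s_3$ | $s_3s_2$ | $s_1s_2$ | $s_4s_1$ | $s_2s_1$ |
|---|---|---|---|---|---|---|---|---|
| weight | 1 | 1 | 0.9 | 1 | 0.5 | 1 | 0.4 | 0.3 |
| value | 1 | 0.9 | 0.9 | 0.5 | 0.5 | 0.4 | 0.4 | 0.3 |

By (2), recurring relapse has possibility $Po(s_1\models\square\lozenge\,poor)=0.4$.

Suppose that the edge $s_2s_3$ is drawn as a pivot, so that $\lambda=0.5$. The upper network keeps the first three edges of the table. The lower network contracts $\{s_2,s_3,s_4\}$ to a vertex $z$. It has a free edge $s_1\to z$ and two edges $z\to s_1$ of weights $0.4$ and $0.3$. Their values are still $0.4$, $0.4$ and $0.3$. The edge $s_1s_2$ goes to the lower network although its weight is $1$, and no edge is needed on both sides.

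For a nested property, let $\Psi=Ne(\bigcirc\neg poor)$ express the certainty of no immediate relapse. Its values at $s_1,\dots,s_4$ are $1,\ 0.7,\ 1,\ 0.6$. Then
$$\|Po(\square\Psi\wedge\square\lozenge\,excellent)\|(s_1)=0.6,$$
attained by $s_1s_2s_3s_4^\omega$. In the network of Theorem 9, the gates for $\Psi$ lie in a negative graph and label edges of the positive graphs above it.

## VI. Conclusions

For finite structures under max–min semantics, the exact possibility of an ω-regular property at a state can be computed in expected time linear in the product with its Büchi automaton. The time remains linear in the model for every fixed formula with nested possibility and necessity operators. Three questions are left open.

- The algorithms are randomized. We do not know whether Theorem 7(i) holds deterministically.
- When all states are queried and their values are mostly distinct, the factor $\log k$ brings the bound back to $O(m\log m)$. We do not know whether this factor is necessary.
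- For GPoCTL at one state, our bound exceeds the classical $O(|M||\Phi|)$ by the factor $h$. Removing the dependence on $d$ from Theorem 6 would close this gap.
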